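\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bb}{\mathbf b}
\newcommand{\bg}{\mathbf g}
\newcommand{\bs}{\mathbf s}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\step}[2]{\beta_{#2}^{\mathrm{#1}}}
\newcommand{\cstep}[2]{\widehat\beta_{#2}^{\mathrm{#1}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calo}{\mathcal O}
\newcommand{\tol}{\mathsf{tol}}

\title{The complexity of switching between\\ the two Barzilai--Borwein stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two Barzilai--Borwein stepsizes are the members of the harmonic family with targets $0$ and $\infty$. On a quadratic with condition number $\kappa$, each of them needs order $\kappa$ iterations in the worst case, and so does the adaptive method that switches between them with a fixed threshold. We give a parameter-free switching rule whose iteration count is $\calo(\kappa\,e^{-\frac13\sqrt{\log\kappa}})$, uniformly in the dimension and the starting point. In dimension $n$ the count is also at most $\kappa^{(n-2)/(n-1)}$, up to logarithmic factors. Both bounds hold in exact arithmetic and tolerate relative errors of 25\% in the stepsizes. We then prove that, if arbitrarily small relative errors are admitted, the exponent $(n-2)/(n-1)$ is optimal among all switching rules, for every $n$. In this setting two targets yield an unbounded speedup, but no dimension-independent polynomial one, and they are provably weaker than the full harmonic family.
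\end{abstract}

\section{Introduction}
We consider the strictly convex quadratic problem
\begin{equation}\label{quad}
\min_{\bx\in\mathbb R^n}\ \tfrac12\,\bx^T\!A\bx-\bb^T\bx,
\end{equation}
where $A$ is symmetric positive definite (SPD), with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and condition number $\kappa=\lambda_n/\lambda_1$. A gradient method has the form
\[
\bx_{k+1}=\bx_k-\beta_k\,\bg_k,\qquad \bg_k=A\bx_k-\bb .
\]
In terms of $\bs_{k-1}=\bx_k-\bx_{k-1}$ and $\by_{k-1}=\bg_k-\bg_{k-1}$, the long and short Barzilai--Borwein (BB) steps \cite{bb} are
\[
\step{BB1}k=\frac{\bs_{k-1}^T\bs_{k-1}}{\bs_{k-1}^T\by_{k-1}},\qquad
\step{BB2}k=\frac{\bs_{k-1}^T\by_{k-1}}{\by_{k-1}^T\by_{k-1}}.
\]
Ferrandi, Hochstenbach, and Kreji\'c \cite{fhk} embed them in the family of inverse harmonic Rayleigh quotients
\begin{equation}\label{tbb}
\beta_k(\tau)=\frac{\bs_{k-1}^T(\by_{k-1}-\tau\,\bs_{k-1})}{\by_{k-1}^T(\by_{k-1}-\tau\,\bs_{k-1})}.
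\end{equation}
The targets $\tau=\infty$ and $\tau=0$ give BB1 and BB2, and the other targets give all other steplengths. From this viewpoint, the adaptive Barzilai--Borwein method (ABB) \cite{abb} is a scheme with only two targets. The paper \cite{fhk} supports ABB by a sensitivity analysis, and proposes to replace its discrete choice by a continuous one. Two questions arise. Can switching between the two classical targets reduce the order of the iteration count? And can the remaining targets do anything that these two cannot?

For a fixed target the worst case is understood. Convergence of the BB method is due to Raydan \cite{raydan}, and R-linear convergence to Dai and Liao \cite{dailiao}. Li and Sun \cite{lisun} obtain the factor $1-1/\kappa$. Yang and Yuan \cite{yy1} show that the sharp asymptotic factor is $(\kappa-1)/(\kappa+1)$, as for steepest descent; their result covers every fixed target outside $[\lambda_1,\lambda_n]$. Alternating the two steps \cite{daifletcher} and selecting them adaptively \cite{abb,abbmin} are successful in practice, and Azmi and Kunisch \cite{azmi} prove R-linear convergence for arbitrary switching, also in Hilbert space. However, we know of no published bound of order $o(\kappa)$ for a method confined to these two steps. Faster rates are available with other steps, for instance Chebyshev or arcsine distributed ones \cite{young,pz}, or, for almost all starting points, long cycles of a repeated Cauchy step \cite{gu}.

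In this paper we answer both questions affirmatively, the second one for steps that are subject to small errors. Section~\ref{sec:scheme} presents a switching rule with the same cost per iteration as ABB. In Section~\ref{sec:conv} we show that it reduces the gradient norm by a factor $\tol$ within
\[
C\,\min\Big\{\kappa\,e^{-\frac13\sqrt{\log\kappa}},\ \ \kappa^{\frac{n-2}{n-1}}\log^5(2\kappa)\Big\}\,\log(2/\tol)
\]
iterations, where $C$ is an absolute constant (Theorem~\ref{thm:upper}). This holds both for exact steps and for steps with relative errors up to $\frac14$. Section~\ref{sec:lower} proves that, for any positive error level, no switching rule has an exponent below $\frac{n-2}{n-1}$, even if it knows $A$ (Theorem~\ref{thm:lower}). Section~\ref{sec:targets} shows that general targets are not subject to this barrier, and Section~\ref{sec:concl} contains conclusions.

Several ingredients have precedents. That short steps prepare a very long Cauchy step is exploited by Gonzaga and Schneider \cite{gonzaga}. Schedules governed by the power of two dividing a counter are familiar from the silver stepsizes \cite{silver}. Zhou, Gu, and Yuan \cite{zgy} study, in a simplified model, how long steps revive gradient components on geometrically spaced spectra. Our main difficulty is that the steplengths cannot be prescribed: at each iteration we may only pick one of two numbers produced by the method itself.

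\section{A switching scheme}\label{sec:scheme}

\subsection{Switching methods}
All methods considered are invariant under scaling of the objective, so we take $\lambda_n=1$ and $\lambda_1=1/\kappa$. Let $\gamma_i^k$ be the components of $\bg_k$ in an orthonormal eigenbasis, and let $\mu_k$ be the measure with mass $(\gamma_i^k)^2$ at $\lambda_i$. With $M_q(\mu)=\int\lambda^q\,d\mu$ we have $M_0(\mu_k)=\|\bg_k\|^2$ and
\begin{equation}\label{moments}
\mu_{k+1}=(1-\beta_k\lambda)^2\,\mu_k,\qquad
\step{BB1}k=\frac{M_0(\mu_{k-1})}{M_1(\mu_{k-1})},\qquad
\step{BB2}k=\frac{M_1(\mu_{k-1})}{M_2(\mu_{k-1})}.
\end{equation}
In particular, $1\le\step{BB2}k\le\step{BB1}k\le\kappa$. We start with $\bs_{-1}=\bg_0$ and $\by_{-1}=A\bg_0$, which amounts to $\bg_{-1}=\bg_0$ and $\beta_{-1}=0$ in \eqref{moments}. If a gradient vanishes, all later gradients are taken to be zero.

In a \emph{switching method with error level} $\delta\in[0,\frac14]$, iteration $k$ has access to two computed values with
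\[
\vert\cstep{BB1}k-\step{BB1}k\vert\le\delta\,\step{BB1}k,\qquad
\vert\cstep{BB2}k-\step{BB2}k\vert\le\delta\,\step{BB2}k,
\]
and a \emph{switching rule} selects one of them as $\beta_k$. The rule is arbitrary. Exact arithmetic is the case $\delta=0$. All computed values lie in $[\frac34,\frac54\kappa]$.

ABB is the rule that selects BB2 when $\step{BB2}k<\eta\,\step{BB1}k$, for a fixed $\eta\in(0,1)$. Its worst case is already visible for $n=2$. If $\lambda_1(\gamma_1^0)^2=\lambda_2(\gamma_2^0)^2$, then $\step{BB2}0=2/(\lambda_1+\lambda_2)$ and $\step{BB2}0/\step{BB1}0=4\kappa/(\kappa+1)^2$. For large $\kappa$, ABB therefore takes this BB2 step forever, and $\|\bg_k\|=(\frac{\kappa-1}{\kappa+1})^k\,\|\bg_0\|$; cf.~\cite{lisun,yy1}.

\subsection{Pseudocode}
Algorithm~\ref{alg} works in \emph{sweeps}, each consisting of BB2 steps followed by one closing BB1 step. If $2^r$ is the largest power of two dividing $m$, sweep $m$ contains at least
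\begin{equation}\label{Tm}
T_m=\big\lceil 2^r/(r+1)^2\big\rceil
\end{equation}
BB2 steps. After these, the BB1 step is accepted as soon as it is not much shorter than the longest BB1 value seen so far. This requirement is relaxed by a factor two every $T_m$ iterations. Thus BB1 is taken when it is unusually long, whereas ABB takes it when it is close to BB2.

\begin{algorithm}
\caption{A switching method for strictly convex quadratic functions}\label{alg}
{\bf Input}: problem \eqref{quad}, initial guess $\bx_0$, tolerance $\tol$\\[1mm]
\begin{tabular}{rl}
{\footnotesize 1}: & Set $m=1$, \ $i=0$, \ $\bar\beta=0$\\
& {\bf for} $k=0,1,\dots$\\
{\footnotesize 2}: & \quad Compute $\cstep{BB1}k$ and $\cstep{BB2}k$, and set $\bar\beta=\max\{\bar\beta,\,\cstep{BB1}k\}$\\
{\footnotesize 3}: & \quad {\bf if} \ $i\ge T_m$ and $\cstep{BB1}k\ge2^{-i/T_m}\,\bar\beta$, \ set $\beta_k=\cstep{BB1}k$, \ $m=m+1$, \ $i=0$\\
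{\footnotesize 4}: & \quad {\bf else} \ set $\beta_k=\cstep{BB2}k$, \ $i=i+1$ \ {\bf end}\\
{\footnotesize 5}: & \quad Set $\bx_{k+1}=\bx_k-\beta_k\,\bg_k$ and compute $\bg_{k+1}$\\
{\footnotesize 6}: & \quad {\bf if} \ $\|\bg_{k+1}\|\le\tol\cdot\|\bg_0\|$, \ {\bf return} $\bx_{k+1}$, \ {\bf end}
\end{tabular}
\end{algorithm}

We record two properties of the schedule. Throughout, let
\[
\Lambda=125\,\log(2\kappa).
\]
Here and in Section~\ref{sec:conv}, $C$ denotes absolute constants.

\begin{lemma}\label{lem:schedule}
\begin{enumerate}
\item[(i)] The first $m$ sweeps take at most $3\Lambda m$ iterations.
\item[(ii)] For $t\in[\frac1{2\kappa},1]$ there is a power of two $P(t)$, with $9\Lambda/t\le P(t)\le C\Lambda^3/t$, such that $T_m\ge9\Lambda/t$ whenever $P(t)$ divides $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\cstep{BB1}k\ge\bar\beta/(2\kappa)$, sweep $m$ has at most $T_m\log_2(2\kappa)+2\le\Lambda T_m$ steps. At most $m/2^r$ of the integers $1,\dots,m$ are divisible by $2^r$. Hence $T_1+\dots+T_m\le m+m\sum_{r\ge0}(r+1)^{-2}\le3m$, which gives (i). For (ii), take the smallest $P=2^r$ with $r\ge2$ and $2^r/(r+1)^2\ge9\Lambda/t$. Then $r\le C\Lambda$, and $2^r/(r+1)^2$ is increasing for $r\ge2$.
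\end{proof}

\section{Convergence analysis}\label{sec:conv}
We first show that progress is controlled by the sum of the steplengths. We then prove that Algorithm~\ref{alg} makes this sum grow quickly.

\subsection{A decreasing quantity}
Let $\varphi(a)=\max\{1-\frac a2,\ \frac12,\ (1-a)^2\}$. For $a\ge0$ we have $a^2/8\le\varphi(a)\le1+a^2$, and for $a\le1.7$ we have $\varphi(a)=1-\frac12\min\{a,1\}$. For a measure $\mu$ on $[1/\kappa,1]$ and $0\le\beta\le\frac54\kappa$, define
\[
V(\mu,\beta)=\int\varphi(\beta\lambda)\,\lambda^{-60}\,d\mu .
\]
Then
\begin{equation}\label{equiv}
\tfrac12\,M_0(\mu)\le V(\mu,\beta)\le3\kappa^{62}\,M_0(\mu).
\end{equation}
Norms with negative powers of $A$ are used for a related method in \cite{rs}, and Lyapunov functions for BB steps are studied in \cite{yy2}. We need a version that allows all steps up to $\frac32\,\step{BB1}k$. The large exponent will only enter through a logarithm.

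\begin{lemma}\label{lem:lyap}
Let $\mu\ne0$ be supported in $[t,1]$, let $\mu'=(1-\beta\lambda)^2\mu$, and let $0\le\beta'\le\frac32\,M_0(\mu)/M_1(\mu)$. Then
\[
V(\mu',\beta')\le(1-t\beta'/6)\,V(\mu,\beta).
\]
\end{lemma}
\begin{proof}
Put $c_0=1.5^{-58}/78$. We claim that for all $a,b\ge0$
\begin{equation}\label{scalar}
\varphi(a)\,\varphi(b)\le\varphi(a)\,\big(1-\tfrac14\min\{b,1\}\big)+c_0\,b^{58}\,(a^2+b^2)\,(b-\tfrac32).
\end{equation}
For $b\le\frac32$, the first term on the right exceeds the left side by at least $b\,\varphi(a)/6$. As $a^2+b^2\le13\,\varphi(a)$, the last term is at least $-13\,c_0\,1.5^{58}\,b\,\varphi(a)=-b\,\varphi(a)/6$. For $\frac32<b\le1.7$ the claim is clear, since $\varphi(b)=\frac12$. For $b>1.7$, the left side is at most $(a^2+b^2)\,b^2$. The last term alone is larger than this, because $c_0\,1.7^{56}/5=(17/15)^{56}/877.5>1$.

Now take $a=\beta\lambda$ and $b=\beta'\lambda$, and integrate \eqref{scalar} against $\lambda^{-60}\,d\mu$. Since $(1-a)^2\le\varphi(a)$, the left side gives at least $V(\mu',\beta')$. The last term gives a nonnegative multiple of $\beta'M_1(\mu)-\frac32M_0(\mu)\le0$. Finally, $t\beta'\le\frac32$ implies $\min\{b,1\}\ge\frac23\,t\beta'$.
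\end{proof}

For every switching method, $V_k=V(\mu_k,\beta_k)$ therefore satisfies
\begin{equation}\label{decrease}
V_k\le e^{-\beta_k/(6\kappa)}\,V_{k-1},\qquad k\ge0.
\end{equation}

For a power of two $W$, a \emph{block of size} $W$ consists of the sweeps $qW+1,\dots,(q+1)W$, for an integer $q\ge0$. A block with steps $k_0,\dots,k_1$ is \emph{slow} if $V_{k_1}\ge\frac12V_{k_0-1}$. By \eqref{decrease}, subblocks of a slow block are slow. By \eqref{equiv}, any two gradients in a slow block satisfy
\begin{equation}\label{slow}
\|\bg_k\|^2\le12\,\kappa^{62}\,\|\bg_l\|^2.
\end{equation}
We call a pair $(W,S)$ \emph{valid} if the steplengths of every slow block of size $W$ add up to at least $S$. Since a sweep has at least two steps, $(1,1)$ is valid.

\begin{lemma}\label{lem:valid}
If $(W,S)$ is valid and $0<S\le\kappa$, then Algorithm~\ref{alg} with $\tol\in(0,1)$ stops within $C\Lambda^2\,\kappa\,(W/S)\,\log(2/\tol)$ iterations.
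\end{lemma}
\begin{proof}
Every block of size $W$, slow or not, multiplies $V$ by at most $e^{-S/(6\kappa)}$. By \eqref{equiv}, $C\Lambda\,(\kappa/S)\log(2/\tol)$ blocks suffice. Now apply Lemma~\ref{lem:schedule}(i).
\end{proof}

\subsection{Long sweeps end with long steps}
Suppose that the gradient has almost no mass in an interval $(t_-,t_+)$. The next lemma shows that about $1/t_+$ BB2 steps then produce a BB1 step of length about $1/t_-$.

\begin{lemma}\label{lem:sweep}
Let $0<t_-\le t_+\le1$. Suppose that sweep $m$ lies in a slow block, that $T_m\ge9\Lambda/t_+$, and that at each of its steps
\begin{equation}\label{hole}
\mu_k\big((t_-,t_+)\big)\le\|\bg_k\|^2/(12\kappa).
\end{equation}
Then its closing step has length at least $1/(64\,t_-)$.
\end{lemma}
\begin{proof}
Write $T=T_m$. We first show that among any $T$ consecutive BB2 steps $l,\dots,l+T-1$ of the sweep there is one with $\step{BB1}k\ge1/(12\,t_-)$.

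Assume the contrary, and let $l\le k\le l+T-2$. The eigenvalues $\lambda\le t_-$ contribute at most $t_-M_0(\mu_k)<M_1(\mu_k)/12$ to $M_1(\mu_k)$. By \eqref{hole}, those in $(t_-,t_+)$ also contribute at most $M_1(\mu_k)/12$. Let $\nu_k$ be the restriction of $\lambda\,\mu_k$ to $[t_+,1]$. It follows that
\[
M_0(\nu_k)\ge\tfrac56\,M_1(\mu_k)\ge\frac{5}{6\kappa}\,\|\bg_k\|^2,\qquad
\beta_{k+1}\le\frac54\,\frac{M_1(\mu_k)}{M_2(\mu_k)}\le\frac32\,\frac{M_0(\nu_k)}{M_1(\nu_k)}.
\]
So Lemma~\ref{lem:lyap} applies to the $\nu_k$, with $t=t_+$. All steps are at least $\frac34$, and \eqref{equiv} yields
\[
\frac{5}{6\kappa}\,\|\bg_{l+T-2}\|^2\le M_0(\nu_{l+T-2})\le6\kappa^{62}\,e^{-t_+(T-2)/8}\,M_0(\nu_l)\le6\kappa^{62}\,e^{-\Lambda}\,\|\bg_l\|^2 .
\]
Together with \eqref{slow} this gives $e^\Lambda\le87\,\kappa^{125}$, which is false.

Hence any $T$ consecutive BB2 steps of the sweep include one with $\cstep{BB1}k\ge\theta:=1/(16\,t_-)$. In particular, $\bar\beta\ge\theta$ after the first $T$ steps. Suppose that the closing step is shorter than $\theta/4$. At that moment $2^{-i/T}\bar\beta<\theta/4$, so $i>2T$. During the preceding $T$ steps, the counter exceeded $T$ and the threshold in Line~3 was below $\theta/2$. One of these steps would thus have closed the sweep, a contradiction.
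\end{proof}

If the spectrum has a gap, \eqref{hole} is automatic. In general there is a dichotomy. Either the method takes many long steps, or its other steps clear an interval of the spectrum, after which Lemma~\ref{lem:sweep} forces long steps. This improves the average steplength by a fixed factor, and the argument can be repeated.

\begin{lemma}\label{lem:boost}
Let $(W,S)$ be valid, with $W\le S\le\kappa$. Then there is a valid pair $(W',S')$ with
\[
W<W'\le C\Lambda^4S,\qquad \frac{S'}{W'}=\frac{17}{16}\,\frac SW .
\]
\end{lemma}
\begin{proof}
Let $t_+=1/(2S)$ and $P=P(t_+)$, and let $W'$ be the smallest power of two with $W'\ge32\Lambda P$. Put $X=SW'/W$. Since $P\ge18\Lambda S\ge18\Lambda W$, we have $X>256\Lambda S$.

Consider a slow block of size $W'$. Call a step \emph{long} if it exceeds $2S$, and let $Y$ be the sum of the long steps. The steps of each subblock of size $W$ add up to at least $S$. If its long steps have sum $Y_0>0$, then $Y_0>2S$, so its steps add up to at least $Y_0\ge S+Y_0/2$. The steps of the whole block therefore add up to at least $X+Y/2$, and it suffices to prove $Y\ge X/8$.

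Assume that $Y<X/8$. For $\lambda\le t_+$, a step that is not long has $\vert1-\beta\lambda\vert\le e^{-\beta\lambda}$, and a long step has $\vert1-\beta\lambda\vert\le e^{\beta\lambda}$. Let $k_0$ be the first step of the block, and let $k$ belong to one of its last $W'/2$ sweeps. The steps $k_0,\dots,k-1$ add up to at least $X/2$, so
\[
\prod_{l=k_0}^{k-1}\vert1-\beta_l\lambda\vert\le e^{-\lambda(X/2-2Y)}\le e^{-\lambda X/4},\qquad0<\lambda\le t_+ .
\]
With $t_-=2\Lambda/X<t_+$, this and \eqref{slow} give
\[
\mu_k\big((t_-,t_+)\big)\le e^{-\Lambda}\,\|\bg_{k_0}\|^2\le\|\bg_k\|^2/(12\kappa).
\]
Of the last $W'/2$ sweeps, $W'/(2P)\ge16\Lambda$ have an index divisible by $P$. By Lemma~\ref{lem:sweep}, each of these closes with a step of length at least $X/(128\Lambda)>2S$. Hence $Y\ge X/8$, a contradiction.
\end{proof}

\subsection{The complexity bounds}

\begin{theorem}\label{thm:upper}
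There is an absolute constant $C$ with the following property. Let $A$ be SPD of order $n\ge2$, and let $\Gamma=\max_i\lambda_{i+1}/\lambda_i$. For every $\bx_0$, every $\tol\in(0,1)$, and all errors of level $\delta\in[0,\frac14]$, Algorithm~\ref{alg} stops within
\[
C\,\min\Big\{\kappa\,e^{-\frac13\sqrt{\log\kappa}},\ \ \frac\kappa\Gamma\,\log^5(2\kappa)\Big\}\,\log(2/\tol)
\]
iterations. Moreover, $\kappa/\Gamma\le\kappa^{(n-2)/(n-1)}$.
\end{theorem}
\begin{proof}
{\bf Part I.} Starting from $(W_0,S_0)=(1,1)$, apply Lemma~\ref{lem:boost} as long as $S_j\le\kappa$. This gives valid pairs with $S_j/W_j=(17/16)^j$ and $S_{j+1}\le C\Lambda^4\,(17/16)^{j+1}S_j$. If $r$ is the last index with $S_r\le\kappa$, then
\[
\log\kappa<\log S_{r+1}\le(r+1)\log(C\Lambda^4)+\tfrac12\,(r+2)^2\log\tfrac{17}{16}.
\]
As $\kappa\to\infty$ we have $\log\Lambda=o(\sqrt{\log\kappa})$, and therefore
\[
\log(S_r/W_r)=r\log\tfrac{17}{16}\ge\Big(\sqrt{2\log\tfrac{17}{16}}-o(1)\Big)\sqrt{\log\kappa}.
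\]
Since $\sqrt{2\log(17/16)}>0.348>\frac13$, the factor $\Lambda^2$ in Lemma~\ref{lem:valid} can be absorbed, and the first bound follows.

{\bf Part II.} Let $t_-=\lambda_i$ and $t_+=\lambda_{i+1}$ have ratio $\Gamma$. Then \eqref{hole} always holds. Lemma~\ref{lem:sweep}, applied to the last sweep of a block, shows that $(P(t_+),\,1/(64\,t_-))$ is valid. Lemma~\ref{lem:valid} gives the second bound. Finally, the $n-1$ ratios of consecutive eigenvalues have product $\kappa$, so $\Gamma\ge\kappa^{1/(n-1)}$.
\end{proof}

The second bound says that the largest relative gap in the spectrum is removed from the condition number, although the method does not know where this gap is. For instance, $\kappa/\Gamma\le\lambda_n/\lambda_2$, so an isolated tiny eigenvalue costs only logarithmic factors.

\section{A lower bound for all switching rules}\label{sec:lower}
We now show that the exponent $(n-2)/(n-1)$ cannot be improved when $\delta>0$. The errors are chosen by an adversary. It uses them to keep each gradient component from becoming much smaller than the components of the smaller eigenvalues, since only then can the rule obtain very long steps.

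\subsection{The test problem and the errors}
Fix $J=n-1\ge2$, $\delta\in(0,\frac14]$, and $\eps\in(0,\frac16]$. Let $R=\kappa^{1/J}$ and
\begin{equation}\label{test}
A=\mathrm{diag}(\sigma_0,\dots,\sigma_J),\qquad\sigma_j=R^{-j},\qquad\bg_0=(2^{-j/2})_{j=0}^J .
\end{equation}
In this section, $c$ and $C$ are positive constants that depend only on $J$, $\delta$, and $\eps$. We assume that $R$ is sufficiently large, and $o(1)$ refers to $R\to\infty$.

We call the index $j$ a \emph{level}; level $0$ has the largest eigenvalue. \emph{State} $k$ is the vector of squared components $w_j^k$ of $\bg_k$. Thus step $k$ leads from state $k$ to state $k+1$, and its length is computed from state $k-1$. For a state we define
\[
u_j=\frac{w_j}{\sum_{l>j}w_l},\qquad
v_j=\frac{\sigma_jw_j}{\sum_{l>j}\sigma_lw_l}\ \ge\ R\,u_j,\qquad
D_j=\log_R\frac{w_J}{w_j},
\]
with $u_J=\infty$. We call $D_j$ the \emph{depth} of level $j$. From \eqref{moments}, with all ratios taken in state $k-1$,
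\begin{equation}\label{offers}
\step{BB1}k\le\frac{1+1/u_j}{\sigma_j}\quad(0\le j\le J),\qquad
\frac{v_0+1}{v_0+1/R}\le\step{BB2}k\le1+\frac1{v_0}.
\end{equation}

Let $\omega_k\in\{\step{BB1}k,\step{BB2}k\}$ be the exact value of the step selected by the rule. We describe $\beta_k$ as a response to this selection. There is no loss in doing so, as the adversary can present its two possible responses as the computed values. Level $j$ is \emph{exposed} at step $k$ if $\vert\omega_k\sigma_j-1\vert\le\delta/2$; at most one level is exposed. The adversary has three moves, all within the error level $\delta$.
\begin{itemize}
\item \emph{Default}: $\beta_k=(1-\delta)\,\omega_k$ if a level is exposed, and $\beta_k=\omega_k$ otherwise.
\item \emph{Kick}, if no level is exposed: $\beta_k=(1+\delta/8)\,\omega_k$.
\item \emph{Strike} on an exposed level $j<J$: any $\beta_k$ with $0<1-\beta_k\sigma_j\le\delta/4$. By continuity, this can increase $D_j$, or decrease $\log_Rv_j$, by any prescribed amount of at least $1$.
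\end{itemize}
Every level $j$ that is not struck has $\vert1-\beta_k\sigma_j\vert\ge\delta/4$.

\subsection{Bounds on gradient components}

\begin{lemma}\label{lem:basic}
For any sequence of such moves the following hold.
\begin{enumerate}
\item[(i)] If level $j$ is not struck, step $k$ multiplies $w_j$, and each ratio $w_j/w_l$ with $l>j$, by at least $\exp(-C\min\{1,\beta_k\sigma_j\})$. It also multiplies each of these ratios by at least $c\,\min\{\beta_k\sigma_j,R\}^2$. Both bounds carry over to $u_j$ and $v_j$.
\item[(ii)] No step decreases a depth by more than $2J+1$.
\item[(iii)] All depths are at least $-H$, where $H=J(4J+3)$.
\item[(iv)] If $v_0^{k-1}\le\frac14$, then $\omega_k\ge4$ and step $k$ decreases none of the ratios $w_0/w_l$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z=\beta_k\sigma_j$. From $\vert1-z\vert\ge\delta/4$ we get $\vert1-z\vert\ge\max\{c\,(1+z),\,e^{-Cz}\}$, while $\vert1-\beta_k\sigma_l\vert\le1+z/R$ for $l>j$. This gives (i). Part (ii) holds because $\beta_k\le\frac54R^J$ and level $J$ is never struck.

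If $u_j^{k-1}\ge4$, then $z\le\frac{25}{16}$ by \eqref{offers}, so $\vert1-z\vert\le1-\beta_k\sigma_J$ for $j<J$. Thus step $k$ can decrease $D_j$ only if $u_j^{k-1}<4$. In that case (ii) gives $D_j^{k+1}\ge\min_{l>j}D_l^{k-1}-1-2(2J+1)$. Since $D_J=0$, downward induction on $j$ yields $D_j\ge-(J-j)(4J+3)$, which proves (iii).

In (iv), \eqref{offers} gives $\omega_k\ge4$. Hence $\beta_k\ge3$ and $\beta_k-1\ge\vert1-\beta_k\sigma_l\vert$.
\end{proof}

In particular, a step increases the depth of a level that is not struck by at most $C/\log R$. The next lemma says that no rule can avoid exposing a level once the preceding levels are negligible. It rests on the instability of the two-dimensional recurrence of \cite{bb}.

\begin{lemma}\label{lem:expose}
For each $B\ge0$ there are $N(B)$ and $f(B)\ge B$, independent of $R$, such that the following holds for large $R$. Suppose that in state $k$ a level $i<J$ has depth at most $B$, and all levels $l<i$ have depth at least $f(B)$. Then, without striking, the adversary can force level $i$ to be exposed at one of the steps $k+1,\dots,k+N(B)$.
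\end{lemma}
\begin{proof}
We determine $N=N(B)$ below, and put $f(B)=B+(2J+1)(N+1)+2J+3$. By Lemma~\ref{lem:basic}(i)--(ii), during these steps the contribution of the levels $l<i$ to each of $M_0,M_1,M_2$ is $\calo(R^{-2})$ times that of level $i$. Let $y$ denote $u_i$ if BB1 is selected at step $s$, and $v_i$ if BB2 is selected, taken in state $s-1$. Then
\[
\omega_s\sigma_i=\frac{y\,(1+\calo(R^{-2}))+1}{y\,(1+\calo(R^{-2}))+\theta/R},\qquad0\le\theta\le1 .
\]
Call step $s$ \emph{large} if $\omega_s\sigma_i\ge R^{1/5}$, and \emph{ordinary} if it is not large and does not expose level $i$. An ordinary step exposes no level, and satisfies
\begin{equation}\label{ordinary}
\tfrac12R^{-1/5}\le y\le3/\delta,\qquad\omega_s\sigma_i-1=y^{-1}\,(1+\calo(R^{-4/5})).
\end{equation}
It multiplies each $w_l$ with $l>i$ by $1+\calo(R^{-4/5})$, and $u_i$ by a factor in $[c,\,CR^{2/5}]$.

We claim that the adversary can prevent any $N_0$ given consecutive steps $s,s+1,\dots$ from all being ordinary, where $N_0$ depends only on $\delta$. Suppose that they are all ordinary. By \eqref{ordinary}, an ordinary BB1 step needs $u_i\ge\frac12R^{-1/5}$, while an ordinary BB2 step needs $u_i\le3/(\delta R)$. One ordinary step cannot bridge these two ranges, so from step $s+1$ on the rule always selects the same type. Let $z_p$ be the logarithm of the corresponding ratio, $u_i$ or $v_i$, in state $p$.

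At step $s+1$, the kick and the default move give values of $z_{s+2}$ that differ by at least $\delta/5$. The adversary picks one with $\vert z_{s+2}\vert\ge\delta/10$, and otherwise plays default moves. By \eqref{ordinary},
\[
z_{p+1}=z_p-2z_{p-1}+\calo(R^{-4/5}),\qquad p\ge s+2 .
\]
The roots of $\zeta^2-\zeta+2$ are nonreal with modulus $\sqrt2$, so every nonzero real solution of the unperturbed recurrence is unbounded above. By homogeneity and compactness of the unit circle, each solution with $\vert z_{s+2}\vert\ge\delta/10$ exceeds $1+\log(3/\delta)$ within a number of steps depending only on $\delta$. The perturbation over these steps is $o(1)$. This contradicts \eqref{ordinary} and proves the claim.

By Lemma~\ref{lem:basic}(i), a large step decreases $D_i$ by at least $\frac13$, and any other step increases it by at most $o(1)$. In view of Lemma~\ref{lem:basic}(iii), at most $3(B+H)+1$ of the steps are large. So $N=N_0\,\lceil3(B+H)+2\rceil$ suffices.
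\end{proof}

\subsection{Rounds}
Suppose that $u_j$ has become small. The adversary then leads the method into a situation with only two options: steps of bounded length, or a step long enough to increase $u_j$. We call this a \emph{round at level} $j$.

\begin{lemma}\label{lem:round}
There are constants $K\ge4$ and $B_1$, and for each $1\le j<J$ a strategy for a round at level $j$, with the following properties. Call step $k$ \emph{idle} if $\omega_k\le K$. If the round starts with $D_0\le B_1+1$, then, whatever the rule selects:
\begin{enumerate}
\item[(i)] at most $C$ of its steps are not idle;
\item[(ii)] only levels $l<j$ are struck; a strike leaves its level at depth at most $C$, and at most $B_1$ in the case of level $0$;
\item[(iii)] either the round never ends, or its last step $k$ has $\beta_k\sigma_j\ge c\,\min\{1/u_j^k,\,R\}$.
\end{enumerate}
Moreover, $D_0\le B_1+1$ holds in all states if the adversary only plays default moves and (parts of) such rounds.
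\end{lemma}
\begin{proof}
Let $B_0=5J+3$, $F_0=B_0+1$, $F_{r+1}=f(F_r)$, and $B_1=F_J$. Furthermore, let
\[
N^*=J\,\big(N(B_1+1)+\max_{r<J}N(F_r)+2\big),\qquad B_2=B_1+2+(2J+1)\,N^*.
\]

{\bf Stage I: making levels $1,\dots,j-1$ negligible.} The adversary exposes level $0$ by Lemma~\ref{lem:expose}. At the exposing step we have $v_0\ge c$, by Lemma~\ref{lem:basic}(iv) and (i), and so $D_0\le J+1$. If all levels $1,\dots,j-1$ have depth at least $B_0$, Stage~II begins with this step.

Otherwise, the adversary strikes level $0$ to depth $B_1$. Some level in $\{1,\dots,j-1\}$ now has depth at most $F_0$. If a smaller level has depth less than $F_1$, we pass to that level, and so on. This produces an $r<J$ and a level $1\le i<j$ of depth at most $F_r$, such that all levels $l<i$ have depth at least $F_{r+1}$. The adversary exposes level $i$ by Lemma~\ref{lem:expose}, strikes it to depth $B_2$, and repeats Stage~I.

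The first $J$ repetitions take at most $N^*$ steps. By Lemma~\ref{lem:basic}(ii), a level struck to depth $B_2$ stays deeper than $B_1$ during this time, and so it is not chosen again. Hence Stage~I ends within $N^*$ steps.

{\bf Stage II: balancing level $0$.} The adversary plays default moves. By Lemma~\ref{lem:basic}(iv) and (i), a step $s$ that decreases $v_0$ has $v_0^{s-1}>\frac14$, and then $v_0^{s+1}\ge c$. So $v_0\ge c$ persists. By \eqref{offers}, all BB2 steps are idle if $K$ is large enough.

Let $s$ be the first step of this stage that is not idle, if there is one. It is a BB1 step, so $\omega_s\ge1/(u_0\,(1+1/v_0))$ in state $s-1$. This gives $u_0^{s-1}\ge c/\beta_s$ and hence $u_0^s\ge c/\beta_s$. Therefore
\[
u_0^{s+1}\ge\frac{c\,\beta_s^2\,w_0^s}{\sum_{l\ge1}(1+\beta_s^2\sigma_l^2)\,w_l^s}
\ge c\,\min\{\beta_s^2\,u_0^s,\ R\,v_0^s\}\ge c\,\min\{K,R\},
\]
with $c$ independent of $K$. After a default move at step $s+1$, a bound of the same form holds for $u_0^{s+2}$. We fix $K$ so large that both bounds exceed $2/\delta$. By \eqref{offers}, level $0$ is then exposed at steps $s+2$ and $s+3$, for either selection. Since $v_0^{s+2}\ge R$, the adversary can strike at step $s+2$ so that $v_0^{s+3}=1$. A default move at step $s+3$ gives $c\le v_0^{s+4}\le1$.

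{\bf Stage III: waiting for a BB1 step.} The adversary plays default moves, and the round ends with the first BB1 step $k\ge s+4$. Until then $v_0\ge c$ as before, so the steps are idle and multiply $v_0$ by at most $C$. A BB2 step computed from a state with $v_0\ge4$ has length in $[\frac34,\frac54]$ and decreases $v_0$. Thus also $v_0\le C$ in the states $s+3,\dots,k$.

Idle steps do not decrease the depth of a level $l\ge1$. In Stages~II and III, all steps before $k$ are idle, except $s$ and possibly $s+1$. So in state $k-1$ the levels $1,\dots,j-1$ have depth at least $B_0-2(2J+1)=J+1$. Consequently, in this state,
\[
M_1\le C\sum_{l\ge1}\sigma_lw_l\le C\sum_{l\ge j}\sigma_lw_l\le C\,\sigma_j\,(u_j+1/R)\,M_0 .
\]
As $u_j^{k-1}\le C\,u_j^k$, this proves (iii). Parts (i) and (ii) hold by construction.

For the last statement, suppose that step $p$ increases $D_0$ without striking level $0$. Then $v_0^{p-1}>\frac14$, so $D_0^{p-1}\le J+1$. It follows that $D_0^p\le B_1$, whether or not step $p-1$ strikes level $0$, and $D_0^{p+1}\le B_1+1$.
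\end{proof}

\subsection{Optimality of the exponent}

\begin{theorem}\label{thm:lower}
Let $n\ge3$, $\delta\in(0,\frac14]$, and $\xi>0$. There are $c>0$ and $\kappa_0$ such that the following holds for problem \eqref{test} with $\kappa\ge\kappa_0$. For every switching rule, errors of level $\delta$ can be chosen, depending only on the past iterations, such that
\[
\|\bg_N\|\ge c\,\exp\Big(-N\,\big/\,\kappa^{\frac{n-2}{n-1}-\xi}\Big)\,\|\bg_0\|\qquad\text{for all }N\ge0 .
\]
The rule may be randomized, and may know $A$ and the strategy that generates the errors.
\end{theorem}
\begin{proof}
{\bf Part I: the strategy.} Take $\eps=\min\{\xi/5,\frac16\}$. For $1\le j<J$ let $d_j=-\log_Ru_j$, and call level $j$ \emph{low} if $d_j>\eps$. The adversary proceeds as follows. If no level is low, it plays one default move, which we regard as a completed round at level $0$. Otherwise it starts a round at the largest low level $j$. This round is \emph{completed} if it ends as in Lemma~\ref{lem:round}. It is \emph{interrupted} as soon as a level $l>j$ becomes low before that. In both cases the procedure is then repeated.

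The states of a round are those from which its steps start. A round at level $j\ge1$ is \emph{heavy} if $d_j\ge2\eps$ in one of its states; all rounds at level $0$ count as heavy. If state $k-1$ belongs to a round at level $j$, then $u_{j+1}^{k-1}\ge R^{-\eps}$, and \eqref{offers} gives
\begin{equation}\label{lengths}
\beta_k\le CR^{\,j+1+\eps},\qquad\text{and}\qquad\beta_k\le CR^{\,j+2\eps}\ \text{ if the round is not heavy.}
\end{equation}
At most $C$ non-idle steps are computed from the states of one round, and step $0$ is idle.

Fix $N$, and let $N'\le N$ be the last time at which a round is completed ($N'=0$ if there is none). Let $n_j$ be the number of rounds at level $j$ before time $N'$, and let $h_j$ be the number of heavy ones. An interrupted round is followed by a round at a larger level. So at most $n_{>j}:=\sum_{l>j}n_l$ of the $n_j$ rounds are interrupted. Clearly $h_0=n_0\le N$.

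{\bf Part II: counting rounds.} Fix $1\le j<J$, and consider the quantities
\[
\Phi=\max\{d_j-\tfrac23\eps,\,0\},\qquad\Psi=\max\{d_j-\tfrac32\eps,\,0\}.
\]
Both vanish initially. By Lemma~\ref{lem:basic}(i), a step that does not strike level $j$ increases $d_j$ by at most $C\min\{1,\beta_k\sigma_j\}/\log R$. For a given round, let $I$ be the sum of the increases of $d_j$ at its idle steps. Summed over all rounds, $I$ is at most $CR^{-j}N$. We distinguish three kinds of rounds.

(a) \emph{A completed round at level $j$.} Let $d>\eps$ be the initial value of $d_j$. Before the last step, $d_j\le d+I+o(1)$. If $d_j>\eps/2$ just before the last step, this step decreases it by at least $\eps-o(1)$, by Lemmas~\ref{lem:round}(iii) and \ref{lem:basic}(i). So the round ends with
\[
d_j\le\max\{\tfrac23\eps,\ d+I-\tfrac34\eps\}.
\]
Initially $\Phi\ge\eps/3$, so the increment of $\Phi$ is at most $I-\eps/3$. The increment of $\Psi$ is at most $I$. If the round is heavy, then $d+I\ge2\eps-o(1)$. In that case initially $\Psi+I\ge\eps/3$, and the increment of $\Psi$ is also at most $I-\eps/3$.

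(b) \emph{An interrupted round at level $j$, or a round at a larger level.} A strike on level $j$ leaves $d_j\le C$, by Lemmas~\ref{lem:round}(ii) and \ref{lem:basic}(iii). So $\Phi$ and $\Psi$ increase by at most $I+C$. There are at most $2n_{>j}$ such rounds.

(c) \emph{A round at a smaller level.} Level $j$ is not low in any of its states, so the round ends with $d_j\le\eps+o(1)$ and $\Psi=0$. Level $j$ is not struck, so $\Phi$ increases by at most $I$, plus $C\min\{1,\beta_k\sigma_j\}/\log R$ for each non-idle step.

Since $\Phi$ and $\Psi$ are nonnegative, summation over the rounds gives
\begin{equation}\label{count}
h_j\le C\,(R^{-j}N+n_{>j}),\qquad n_j\le C\,\big(R^{-j}N+n_{>j}+Z_j/\log R\big),
\end{equation}
where $Z_j$ is the sum of $\min\{1,\beta_k\sigma_j\}$ over the non-idle steps $k<N'$. The first inequality also holds for $j=0$. By \eqref{lengths},
\begin{equation}\label{Z}
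Z_j\le C\,\Big(n_j+n_{>j}+h_{j-1}+\sum_{l\le j-2}h_l\,R^{\,l+1+\eps-j}+\sum_{l<j}n_l\,R^{\,l+2\eps-j}\Big).
\end{equation}

{\bf Part III: the sum of the steps.} Let $\rho=R^{3\eps-1}\le R^{-1/2}$ and $E=\max_{0\le j<J}\,n_j/\rho^j$. Then $n_{>l}\le C\rho^{l+1}E$, and \eqref{count} gives
\[
h_l\le C\,(R^{-l}N+\rho^{l+1}E).
\]
Inserting these bounds in \eqref{Z} term by term, we obtain $Z_j\le C\,(R^{1+\eps-j}N+\rho^jE)$. The second inequality of \eqref{count} now yields
\[
n_j/\rho^j\le CRN+C\,(\rho+1/\log R)\,E,\qquad1\le j<J .
\]
As $n_0\le N$, we conclude that $E\le CRN$ for large $R$. By \eqref{lengths},
\[
\sum_{k<N'}\beta_k\le CN+C\sum_{j<J}\big(n_j\,R^{\,j+2\eps}+h_j\,R^{\,j+1+\eps}\big)\le CR^{1+4\eps J}N=C\,\kappa^{1/J+4\eps}\,N .
\]
Between times $N'$ and $N$ the levels of the rounds increase strictly, so there are at most $C$ non-idle steps. Lemma~\ref{lem:basic}(i) for level $J$, where $\sigma_J=1/\kappa$, finally gives
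\[
\|\bg_N\|^2\ge w_J^N\ge c\,\exp\big(-C\,\kappa^{1/J+4\eps-1}N\big)\,w_J^0 .
\]
Since $w_J^0\ge2^{-J-1}\|\bg_0\|^2$ and $4\eps<\xi$, the theorem follows. The argument applies to every sequence of selections, so randomization and additional information do not help the rule.
\end{proof}

Theorems~\ref{thm:upper} and \ref{thm:lower} together determine the complexity exponent. For every error level $\delta\in(0,\frac14]$ and every $n\ge2$, the infimum of the $p\ge0$ for which some switching rule stops within $\calo(\kappa^p\log(2/\tol))$ iterations on all problems of dimension $n$ is
\[
p=\frac{n-2}{n-1}.
\]
Algorithm~\ref{alg} realizes this infimum in all dimensions simultaneously. Letting $n$ grow, we also see that the factor $e^{\frac13\sqrt{\log\kappa}}$ in Theorem~\ref{thm:upper} cannot be replaced by a positive power of $\kappa$, for any rule.

\section{Comparison with general targets}\label{sec:targets}
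It remains to check that the barrier is caused by the restriction to two targets, and not by the errors alone. If $\bs_{k-1}$ is not an eigenvector, every positive number equals $\beta_k(\tau)$ in \eqref{tbb} for some $\tau\in\mathbb R\cup\{\infty\}$ \cite[Prop.~1(vii)]{fhk}. If it is an eigenvector, each further BB step reduces the gradient by a factor of at least four. So with general targets we may prescribe the steps. The following simple schedule, in the spirit of \cite{silver}, is not meant to be optimal.

\begin{proposition}\label{prop:targets}
Given $\lambda_1$ and $\lambda_n$, there is a sequence of steps that reaches the tolerance within $\calo(\kappa^{\log_43}\log(2/\tol))$ iterations, in every dimension, even if each step has a relative error of up to $\frac14$.
\end{proposition}
\begin{proof}
Let $S_j=\frac35\,4^j$. Schedule $0$ is the single step $\frac45$. Schedule $j+1$ consists of three copies of schedule $j$, followed by the step $\frac43S_j$. We claim that schedule $j$ multiplies the component for $\lambda\in(0,1]$ by at most $(1+S_j\lambda)^{-1}$ in modulus. For $j=0$ this holds since the perturbed step lies in $[\frac35,1]$. With $z=S_j\lambda$, the last step of schedule $j+1$ contributes at most $\max\{1-z,\,\frac53z-1\}$. The claim now follows by induction from $(1-z)(1+4z)\le(1+z)^3$ and
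\[
(1+z)^3-(\tfrac53z-1)(1+4z)=z\,(z^2-\tfrac{11}3z+\tfrac{16}3)+2>0 .
\]
The first schedule with $S_j\ge\kappa$ halves the gradient in fewer than $3^{j+1}$ steps, and can be repeated.
\end{proof}

Since $\log_43<\frac45$, in every dimension $n\ge6$ general targets beat every switching rule by a power of $\kappa$, under the same errors.

\section{Conclusions}\label{sec:concl}
Each of the two BB steps has the worst-case rate of steepest descent, and ABB with a fixed threshold is no better. We have shown that a different way of switching between the same two steps improves on this by an unbounded factor, for every matrix and starting point, without spectral information or extra inner products. For any positive error level we have determined the optimal exponent of switching, which is $(n-2)/(n-1)$ in dimension $n$. In that setting the freedom of choosing a target, introduced in \cite{fhk}, is provably worth a power of $\kappa$.

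The results have some limits. The upper bound includes exact arithmetic, but the lower bound needs $\delta>0$ and errors chosen by an adversary. We do not know whether a rule that exploits exact arithmetic can do better. The best dimension-independent gain is only located between $e^{\frac13\sqrt{\log\kappa}}$ and $\kappa^{o(1)}$. Finally, our constants are large, the analysis concerns quadratics, and we make no claim about the practical performance of Algorithm~\ref{alg}.

\end{document}
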